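# A Short Proof of Policy Gradient Convergence for LQR with Domain Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization trains a single controller on many sampled models. For the linear quadratic regulator (LQR), Fujinami, Lee, Matni and Pappas showed that policy gradient reaches the global minimum of the sample average cost when the models are close to one another. We give a short, self-contained proof of their theorem. The key step is to center the policy improvement residuals of the models at their covariance-weighted mean. The obstruction to gradient domination then becomes a product of two differences, and one elementary Lyapunov inequality controls both. The proof needs neither Riccati perturbation theory nor localization near stationary points. It also works under a weaker heterogeneity bound and gives a linear rate from the first iteration.

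## I. Introduction

Domain randomization (DR) prepares a controller for an uncertain plant by minimizing its average cost over randomly drawn simulators [2]. The minimization is usually done by policy gradient. For one linear system with quadratic cost, this method converges globally because the cost is *gradient dominated*: the optimality gap is at most a multiple of the squared gradient norm [3]. Averaging need not preserve this property, since the gradients of different systems can cancel.

Fujinami et al. [1, Theorem III.1] proved that global convergence survives when the systems are sufficiently similar. Their argument uses seven lemmas, eight auxiliary lemmas, and Riccati perturbation bounds from [4]. We show that the single-system argument of [3], with one centering step added, is enough.

### A. Related Work

*a) Domain Randomization:* The proof in [1] bounds the optimality gap by the gradient plus a remainder. It shows that the remainder is small where the gradient is small. To do so, it bounds the gradient of each system separately, and then the distance to the optimal gain of each system. Nguyen-Le and Matni [5] follow this route for the population objective, and Fujinami et al. [6] follow it for controllers with memory.

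Shakeri, Baranyi and Mesbahi [7] obtain gradient domination on a sublevel component by *assuming* that the remainder is at most a fixed fraction of the quadratic term in the cost difference identity. They leave a priori bounds on that fraction open. We also absorb a remainder into the quadratic term, but we center it first and then prove the required bound.

*b) Policy Gradient Methods:* We take the cost difference identity and the completion of the square from Fazel et al. [3]. The descent lemma is from Hu et al. [8], and the passage from gradient domination to a linear rate is classical [9]. Perturbation bounds related to our Lemmas 3 and 4 appear in [1], [10]. The matrix at which we center is, up to a factor of two, the natural gradient [3], [11] of the averaged problem. The orthogonality we use is the normal equation familiar from compatible function approximation [12].

For federated LQR, Wang et al. [13] prove convergence up to a heterogeneity bias. The recent preprint [14] concerns global convergence in that setting; we have not examined its proofs and make no comparison with them.

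### B. Contributions

- **A Short Proof:** We prove [1, Theorem III.1], including its stated stepsize and iteration count. The standard lemmas we need are proved as well.
- **A Stronger Statement:** Gradient domination holds on the whole initial sublevel set, so the rate is linear throughout. The admissible heterogeneity scales as the inverse fourth power of the optimal cost, in place of the inverse $11/2$ power, and does not involve the size of the input matrix.
- **Entropic Risk:** The same inequality gives convergence for the entropic risk objective, for which [1] reports only numerical evidence.

## II. Problem Formulation

Consider the system
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).$$
Let $J(K,\theta)$ be the long-run average of $\mathbf E[x_t^\top Qx_t+u_t^\top u_t]$ under $u_t=Kx_t$, where $Q\succeq I$. Fix samples $\theta_1,\dots,\theta_M$, and write $A_i=A(\theta_i)$, $B_i=B(\theta_i)$, $J_i=J(\cdot,\theta_i)$ and $\operatorname{avg}_i=\frac1M\sum_{i=1}^M$. The objective and the policy gradient iteration are
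$$J_{SA}(K)\triangleq\operatorname{avg}_iJ_i(K),\qquad K_{n+1}=K_n-\alpha\nabla J_{SA}(K_n).\tag{1}$$

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix $F$ is *stable* if its spectral radius is below one. By Lyapunov's criterion, this holds whenever $X-F^\top XF\succ0$ for some $X\succ0$.

Given $K$, set $F_i=A_i+B_iK$ and $W=Q+K^\top K$. If $F_i$ is not stable, then $J_i(K)=\infty$. Otherwise define
$$\begin{aligned}
P_i&=W+F_i^\top P_iF_i,&\qquad \Sigma_i&=I+F_i\Sigma_iF_i^\top,\\
E_i&=K+B_i^\top P_iF_i,& G_i&=I+B_i^\top P_iB_i.
\end{aligned}$$
We call $E_i$ the *residual* of system $i$. We have $J_i(K)=\operatorname{tr}P_i=\operatorname{tr}(W\Sigma_i)$, and the definitions give
$$I\preceq W\preceq P_i,\quad F_i^\top P_iF_i\preceq P_i,\quad I\preceq\Sigma_i,\quad \|P_i\|\le J_i(K),\quad \operatorname{tr}\Sigma_i\le J_i(K).\tag{2}$$
Primes denote the same quantities at a second gain $K'$. The heterogeneity of the sample is
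$$h\triangleq\max_{i,j}\big\|[A_i\ \ B_i]-[A_j\ \ B_j]\big\|.$$

**Assumption 1 (Heterogeneity).** The optimal cost $p\triangleq\min_KJ_1(K)$ of the first system is finite, and $h\le 1/(4\cdot10^5\,p^4)$.

Assumption II.1 of [1], applied at $\theta_1$, gives $h\le1/(5\cdot10^5\,\tau_B\,p^{11/2})$, where $\tau_B\ge1$ bounds $\|B(\theta)\|$. Since $p\ge1$, it implies Assumption 1.

The proof compares two systems at one gain, and one system at two gains. A centering identity then multiplies the two estimates together.

## III. Policy Gradient Convergence

Let $\mathcal K$ be the open set of gains that stabilize all $M$ systems, and let $J^\star\triangleq\inf_KJ_{SA}(K)$. We use the same initialization as [1].

**Assumption 2 (Initialization).** $K_0\in\mathcal K$ and $\zeta_0\triangleq J_{SA}(K_0)\le8J^\star$.

Let $\mathcal K_{\zeta_0}\triangleq\{K:J_{SA}(K)\le\zeta_0\}$. We call $L>0$ a *smoothness constant* if
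$$J_{SA}(K+\Delta)\le J_{SA}(K)+\operatorname{tr}\big(\Delta^\top\nabla J_{SA}(K)\big)+\tfrac L2\|\Delta\|_F^2\tag{3}$$
whenever the segment from $K$ to $K+\Delta$ lies in $\mathcal K_{\zeta_0}$. This covers the smoothness constant of [1], as well as any bound on the Hessian over $\mathcal K_{\zeta_0}$.

We begin with two standard facts, from [8] and [3] respectively. Neither involves heterogeneity, and both are proved in the Appendix.

**Lemma 1 (Descent).** *The set $\mathcal K_{\zeta_0}$ is compact, so $J_{SA}$ has a minimizer $K^\star$. For $\alpha=1/L$, the iterates (1) stay in $\mathcal K_{\zeta_0}$ and satisfy*
$$\|\nabla J_{SA}(K_n)\|_F^2\le2L\big(J_{SA}(K_n)-J_{SA}(K_{n+1})\big).$$

**Lemma 2 (Cost Difference).** *For $K,K'\in\mathcal K$ and $\Delta=K'-K$,*
$$J_i(K')-J_i(K)=2\operatorname{tr}(\Delta^\top E_i\Sigma_i')+q_i,\qquad q_i\triangleq\big\|G_i^{1/2}\Delta\,\Sigma_i'^{1/2}\big\|_F^2.$$
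*In particular, $\nabla J_i(K)=2E_i\Sigma_i$.*

The next lemma is the only perturbation tool we need.

**Lemma 3 (Lyapunov Comparison).** *Let $F$ be stable, $V\succeq I$, and $X=V+F^\top XF$. Let $\tilde F=F+D$, where $D^\top D\preceq d^2V$ with $d\ge0$, and set $\eta=3d\|X\|$. If $\eta<1$, then $\tilde F$ is stable. Whenever $\tilde F$ is stable, the solution of $\tilde X=V+\tilde F^\top\tilde X\tilde F$ satisfies*
$$-\eta\tilde X\preceq X-\tilde X\preceq\eta\tilde X.$$
*Equivalently, $\tilde X-X=\tilde X^{1/2}Z\tilde X^{1/2}$ with $\|Z\|\le\eta$.*

*Proof.* If $d\ge1$, then $\eta\ge3\|X\|\ge3$, and the claim follows from $0\preceq X\preceq\|X\|\tilde X$.

Let $d<1$. We have $F^\top XF\preceq\|X\|V$ and $D^\top XD\preceq d^2\|X\|V$. By the Cauchy–Schwarz inequality, every vector $x$ satisfies
$$\big|x^\top(\tilde F^\top X\tilde F-F^\top XF)x\big|\le(2d+d^2)\|X\|\,x^\top Vx\le\eta\,x^\top Vx.$$
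Hence
$$(1-\eta)V\preceq X-\tilde F^\top X\tilde F\preceq(1+\eta)V.$$
If $\eta<1$, Lyapunov's criterion shows that $\tilde F$ is stable. For stable $\tilde F$, multiply by $(\tilde F^\top)^t$ on the left and $\tilde F^t$ on the right, and sum over $t\ge0$. This gives $(1-\eta)\tilde X\preceq X\preceq(1+\eta)\tilde X$. ∎

We first apply it to two systems under the same gain.

**Lemma 4 (System Mismatch).** *For every gain $K$ and all $i,j$:*

*(a) $1/J_i(K)\ge1/J_j(K)-3h$, with the convention $1/\infty=0$.*

*(b) If $J_i(K),J_j(K)\le s<\infty$, then $\|G_i^{-1/2}(E_i-E_j)\|\le5hs^{3/2}$.*

*Proof.* The matrix $D=F_i-F_j=(A_i-A_j)+(B_i-B_j)K$ satisfies $D^\top D\preceq h^2(I+K^\top K)\preceq h^2W$. So if $F_j$ is stable, Lemma 3 applies with $V=W$, $X=P_j$, $\tilde F=F_i$ and $\eta\le3hJ_j(K)$.

(a) We may assume that the right side is positive. Then $\eta<1$, so $F_i$ is stable and $(1-3hJ_j(K))P_i\preceq P_j$. Take traces and divide by $J_i(K)J_j(K)$.

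(b) Lemma 3 gives $P_i-P_j=P_i^{1/2}ZP_i^{1/2}$ with $\|Z\|\le3hs$. Therefore
$$E_i-E_j=B_i^\top P_i^{1/2}\,Z\,P_i^{1/2}F_i+B_i^\top P_jD+(B_i-B_j)^\top P_jF_j.$$
Since $G_i\succeq B_i^\top P_iB_i\succeq B_i^\top B_i$ and $G_i\succeq I$, the matrices $G_i^{-1/2}B_i^\top P_i^{1/2}$, $G_i^{-1/2}B_i^\top$ and $G_i^{-1/2}$ have norm at most one. By (2),
$$\|P_i^{1/2}F_i\|\le\sqrt s,\qquad\|P_jD\|\le hs^{3/2},\qquad\|P_jF_j\|\le s.$$
After multiplication by $G_i^{-1/2}$, the three terms thus have norms at most $3hs^{3/2}$, $hs^{3/2}$ and $hs$. Finally, $s\ge1$. ∎

We now come to the main step. Lemma 2 involves $\operatorname{avg}_iE_i\Sigma_i'$, whereas the gradient is $2\operatorname{avg}_iE_i\Sigma_i$. The earlier proofs bound the remainder $\operatorname{avg}_iE_i(\Sigma_i'-\Sigma_i)$ by making every $E_i$ small, which confines them to nearly stationary gains. After centering, only the *differences* $E_i-E_j$ have to be small, and Lemma 4 provides this everywhere.

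**Lemma 5 (Gradient Domination).** *Suppose that $J_i(K)\le s$ and $J_i(K')\le s$ for all $i$, and that $60hs^4\le1$. Then*
$$J_{SA}(K)-J_{SA}(K')\le\tfrac12J_{SA}(K')\,\|\nabla J_{SA}(K)\|_F^2.$$

*Proof.* Let $\Delta=K'-K$, $\bar\Sigma=\operatorname{avg}_i\Sigma_i\succeq I$ and $\bar\Sigma'=\operatorname{avg}_i\Sigma_i'$. Define
$$\bar E\triangleq(\operatorname{avg}_iE_i\Sigma_i)\,\bar\Sigma^{-1}=\tfrac12\nabla J_{SA}(K)\,\bar\Sigma^{-1}.$$
By construction $\operatorname{avg}_i(E_i-\bar E)\Sigma_i=0$, which gives the centering identity
$$\operatorname{avg}_iE_i\Sigma_i'=\bar E\bar\Sigma'+\operatorname{avg}_i(E_i-\bar E)(\Sigma_i'-\Sigma_i).\tag{4}$$

We bound the two factors in the last term. Since $E_i-\bar E=\operatorname{avg}_j(E_i-E_j)\Sigma_j\bar\Sigma^{-1}$ and $\|\Sigma_j\bar\Sigma^{-1}\|\le s$, Lemma 4(b) gives
$$\|G_i^{-1/2}(E_i-\bar E)\|\le5hs^{5/2}.$$
Next, $\|B_i\Delta\|\le\sqrt{q_i}$, because $G_i\succeq B_i^\top B_i$ and $\Sigma_i'\succeq I$. Lemma 3 with $V=I$, $F=F_i^\top$ and $D=(B_i\Delta)^\top$ therefore gives
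$$\Sigma_i'-\Sigma_i=\Sigma_i'^{1/2}Z_i\Sigma_i'^{1/2},\qquad\|Z_i\|\le3s\sqrt{q_i}.$$
Using $\|\Sigma_i'^{1/2}\|_F^2=\operatorname{tr}\Sigma_i'\le s$, we obtain
$$\begin{aligned}
\big|\operatorname{tr}\big(\Delta^\top(E_i-\bar E)(\Sigma_i'-\Sigma_i)\big)\big|
&\le\big\|G_i^{1/2}\Delta\Sigma_i'^{1/2}\big\|_F\,\big\|G_i^{-1/2}(E_i-\bar E)\big\|\,\big\|\Sigma_i'^{1/2}\big\|_F\,\|Z_i\|\\
&\le15hs^4q_i\le\tfrac14q_i.
\end{aligned}$$

Now average Lemma 2 over $i$, and substitute (4) and this bound:
$$\begin{aligned}
J_{SA}(K')-J_{SA}(K)&\ge2\operatorname{tr}(\Delta^\top\bar E\bar\Sigma')+\tfrac12\operatorname{avg}_iq_i\\
&\ge2\operatorname{tr}(\Delta^\top\bar E\bar\Sigma')+\tfrac12\operatorname{tr}(\Delta\bar\Sigma'\Delta^\top)\\
&\ge-2\operatorname{tr}(\bar E\bar\Sigma'\bar E^\top).
\end{aligned}$$
The second line uses $G_i\succeq I$, and the third is $\|(\Delta+2\bar E)\bar\Sigma'^{1/2}\|_F^2\ge0$. The claim follows from $\|\bar\Sigma'\|\le J_{SA}(K')$ and $\|\bar E\|_F\le\frac12\|\nabla J_{SA}(K)\|_F$. ∎

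It remains to choose $s$ and count iterations.

**Theorem 1 (Convergence for the Sample Average Cost).** *Suppose Assumptions 1 and 2 hold. Let $L$ be a smoothness constant, and run (1) with $\alpha=1/L$. Then, for all $n\ge0$,*
$$J_{SA}(K_n)-J^\star\le\zeta_0\,e^{-n/(LJ^\star)}.\tag{5}$$
*Moreover, let $\varepsilon>0$ and*
$$N\ge2L\zeta_0\max\{1/\varepsilon,\ \zeta_0\}.$$
*If $\tilde K$ minimizes $\|\nabla J_{SA}\|_F$ over $\{K_0,\dots,K_N\}$, then $J_{SA}(\tilde K)-J^\star\le\varepsilon$.*

*Proof.* Applying Lemma 4(a) to the optimal gain of the first system gives $1/J^\star\ge1/p-3h$. Every $K\in\mathcal K_{\zeta_0}$ has some $j$ with $J_j(K)\le\zeta_0\le8J^\star$. A second application gives, for all $i$,
$$\frac1{J_i(K)}\ge\frac1{8J^\star}-3h\ge\frac1{8p}-4h\ge\frac1{9p},\tag{6}$$
where the last step uses $h\le1/(288p)$. Since $60\cdot9^4=393660<4\cdot10^5$, Lemma 5 applies with $s=9p$ and $K'=K^\star$. Thus
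$$J_{SA}(K)-J^\star\le\tfrac12J^\star\,\|\nabla J_{SA}(K)\|_F^2\qquad\text{for all }K\in\mathcal K_{\zeta_0}.\tag{7}$$

Let $\delta_n=J_{SA}(K_n)-J^\star$. Lemma 1 and (7) give $\delta_n\le LJ^\star(\delta_n-\delta_{n+1})$. Hence $\delta_{n+1}\le e^{-1/(LJ^\star)}\delta_n$, which proves (5).

Finally, sum Lemma 1 over $n=m,\dots,N$ with $m=\lceil N/2\rceil$. There are at least $N/2$ terms, so $\|\nabla J_{SA}(\tilde K)\|_F^2\le4L\delta_m/N$. By (7), (5), and the inequalities $e^{-x}\le1/x$ and $J^\star\le\zeta_0$,
$$J_{SA}(\tilde K)-J^\star\le\frac{2LJ^\star}{N}\,\zeta_0\,e^{-N/(2LJ^\star)}\le\frac{2L\zeta_0}{N}\cdot\frac{2L\zeta_0^2}{N}\le\varepsilon.\qquad∎$$

Theorem III.1 of [1] draws the same conclusion about $\tilde K$ from the stronger heterogeneity bound recalled in Section II and the larger iteration count $N\ge2L\zeta_0\max\{1/\varepsilon,\,64\tau_B\zeta_0\}$. It is therefore a special case of Theorem 1.

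## IV. Entropic Risk

This section is a by-product and is not needed for Theorem 1. For $t>0$, let
$$J_{ER}(K)\triangleq\tfrac1t\log\operatorname{avg}_ie^{tJ_i(K)},\qquad J_{ER}^\star\triangleq\inf_KJ_{ER}(K).$$

**Corollary 1.** *Suppose Assumption 1 holds and $J_{ER}(K_0)\le8J_{ER}^\star$. Let $L$ be a smoothness constant of $J_{ER}$ on its initial sublevel set. Then gradient descent on $J_{ER}$ with stepsize $1/L$ satisfies*
$$J_{ER}(K_n)-J_{ER}^\star\le J_{ER}(K_0)\,e^{-n/(9pL)}.$$

*Proof.* The derivation of (6) uses only that the objective lies between $\min_iJ_i$ and $\max_iJ_i$. So $J_i\le9p$ on the initial sublevel set of $J_{ER}$. This set is compact because $J_{ER}\ge J_{SA}$, and the proof of Lemma 1 applies to it unchanged. Let $K'$ minimize $J_{ER}$.

Fix $K$ in the sublevel set, and let $\pi_i\propto e^{tJ_i(K)}$ be weights summing to one. Then $\nabla J_{ER}(K)=\sum_i\pi_i\nabla J_i(K)$. The proof of Lemma 5 is valid for any fixed convex combination in place of $\operatorname{avg}_i$. Together with the convexity of log-sum-exp, it gives
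$$J_{ER}(K)-J_{ER}(K')\le\sum_i\pi_i\big(J_i(K)-J_i(K')\big)\le\tfrac{9p}2\,\|\nabla J_{ER}(K)\|_F^2.$$
Conclude as in the proof of (5). ∎

## V. Discussion

- **What the centering removes:** The proof never bounds the gradient of an individual system, never compares the optimal gains of different systems, and never needs $K$ to be near $K^\star$. Lemma 5 does not even use the optimality of $K'$, which is why Corollary 1 follows so quickly.
- **Heterogeneity:** We have not optimized the constant or the exponent in Assumption 1. Some restriction is to be expected, since [7] gives a numerical two-plant example with a suboptimal local minimum.
- **Scope:** We treat the convergence theorem of [1]. Its separate results on discount annealing and on sampling error are not revisited here.

## VI. Conclusion

Centering the residuals at their covariance-weighted mean makes the error caused by averaging proportional to the heterogeneity and quadratic in the change of gain. The quadratic term of the cost difference identity absorbs this error. Global convergence for domain randomized LQR then follows by completing the square, as it does for a single system.

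## Appendix

### A. Proof of Lemma 1

On $\mathcal K_{\zeta_0}$ we have $K^\top K\preceq P_i\preceq M\zeta_0I$. So every sequence in this set has a subsequence along which $K,P_1,\dots,P_M$ converge. The limits satisfy $P_i-F_i^\top P_iF_i=W\succ0$, $P_i\succeq I$ and $\operatorname{avg}_i\operatorname{tr}P_i\le\zeta_0$. By Lyapunov's criterion, the limiting gain lies in $\mathcal K_{\zeta_0}$. The set is thus compact, and $J_{SA}$, which is smooth on $\mathcal K$, attains its minimum.

Let $K\in\mathcal K_{\zeta_0}$ and $g=\nabla J_{SA}(K)$. We may assume $g\ne0$. Let $T$ be the largest number in $[0,1/L]$ such that the segment from $K$ to $K-Tg$ lies in $\mathcal K_{\zeta_0}$. Then $T>0$, because $-g$ is a descent direction. By (3),
$$J_{SA}(K-Tg)\le J_{SA}(K)-\tfrac T2\|g\|_F^2<\zeta_0.$$
So $K-Tg$ is an interior point of $\mathcal K_{\zeta_0}$, which forces $T=1/L$. The lemma follows by induction on $n$. ∎

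### B. Proof of Lemma 2

Substituting $K'=K+\Delta$ and $F_i'=F_i+B_i\Delta$ gives
$$W'+F_i'^\top P_iF_i'-P_i=\Delta^\top E_i+E_i^\top\Delta+\Delta^\top G_i\Delta.$$
Multiply by $\Sigma_i'$ and take traces. Since $F_i'\Sigma_i'F_i'^\top-\Sigma_i'=-I$, the left side becomes $\operatorname{tr}(W'\Sigma_i')-\operatorname{tr}P_i=J_i(K')-J_i(K)$. The right side becomes $2\operatorname{tr}(\Delta^\top E_i\Sigma_i')+q_i$. The gradient formula follows because $\Sigma_i'\to\Sigma_i$ and $q_i=O(\|\Delta\|_F^2)$ as $\Delta\to0$. ∎
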